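# WHEN DO NORMAL AND BI-VALUED NETWORKS WITH HIDDEN VARIABLES HAVE THE SAME CORRELATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a tree with hidden nodes, normal and bi-valued variables generate the same correlations among the visible nodes. This paper determines all undirected networks on which this remains true, for pairwise interactions and up to limits. The answer is a single excluded minor whose nodes are all visible. It is the triangle when couplings have arbitrary signs, and the four-cycle when couplings are attractive and the bi-valued variables may be biased. In the main case, where couplings are attractive and the bi-valued variables are unbiased (zero-field Ising ferromagnets), it is $K_{2,3}$. A network with this minor carries an attractive normal model whose correlations cannot be approximated by zero-field ferromagnets, whatever their hidden structure. The obstruction comes from a second theorem: the correlations of any five variables in a zero-field ferromagnet are reproduced by a ferromagnet on those five alone, and these matrices form a proper subset of the attractive normal ones.

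## I. INTRODUCTION

[Pearl, 1986] showed how to recover a tree of hidden bi-valued variables from the correlations of its leaves, and [Xu and Pearl, 1987] did the same for normal variables. Both treatments lead to the same triangle inequalities and the same equalities on 4-tuples (see also [Shiers et al., 2016]). Xu and Pearl found the normal case less restrictive, because it lacks a third-order constraint. On a tree, however, pairwise correlations do not reveal this difference.

We ask how far the coincidence extends when the network has loops. Wherever it holds, the same correlation constraints test a proposed structure for both kinds of variables. Wherever it fails, correlations alone can reveal something about the nature of the variables.

Theorem 2 answers the question for every finite network with pairwise interactions. Its main case concerns attractive couplings and unbiased bi-valued variables. There the two families have the same correlations, up to limits, if and only if the network has no $K_{2,3}$ minor with five visible nodes. Such networks may have unbounded treewidth.

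The "only if" part has to exclude bi-valued explanations with arbitrarily many hidden variables. This is done by Theorem 1, which describes exactly the pairwise correlations of five variables in an arbitrary zero-field ferromagnet. With unrestricted hidden structure, attractive normal models and these ferromagnets give the same correlations on up to four variables. On five, the normal models are strictly less restrictive, and the cause is again a third-order term.

Several earlier results are close to ours. Without hidden variables, zero partial correlations reflect the graph of a bi-valued model on trees [Loh and Wainwright, 2013] and, in the unbiased case, on certain graphs assembled from cycles [Wermuth and Marchetti, 2017]; see also [Lauritzen et al., 2021]. The problem of describing ferromagnetic correlations goes back to [Kelly and Sherman, 1968]. For the boundary of a planar network, [Lis, 2017] proved total positivity and noted the analogy with normal fields. [Galashin and Pylyavskyy, 2020] then gave a full description and asked how it relates to electrical networks. Our planar step combines these two papers with the electrical theory. The rest of the argument concerns networks that need not be planar.

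## II. THEORETICAL BACKGROUND

### A. Nomenclature and Problem Statement

A *network* $G$ is a finite undirected graph with a set $O$ of *visible* nodes. The other nodes are *hidden*.

A *normal model* on $G$ is a zero-mean normal distribution whose positive definite precision matrix $\Omega$ has $\Omega_{uv}=0$ for distinct nonadjacent $u,v$. The *coupling* of an edge $uv$ is $-\Omega_{uv}$. A *bi-valued model* on $G$ is a distribution

$$P(s)=\frac1Z\exp\Big(\sum_{uv}J_{uv}s_us_v+\sum_u h_us_u\Big),\qquad s_u=\pm1, \tag{1}$$

with one coupling $J_{uv}$ for each edge. It is *unbiased* if $h=0$. A model of either type is *attractive* if all couplings are nonnegative. We call an attractive unbiased bi-valued model a *ferromagnet*.

Let $R=(\rho_{ij})$ be the correlation matrix of the visible variables. Write $N^\circ(G)$ and $B^\circ(G)$ for the sets of matrices $R$ given by normal models and by ferromagnets, respectively, with all couplings strictly positive. Write $N(G)$ and $B(G)$ for their closures. The main problem is to decide when $N(G)=B(G)$.

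A graph $H$ is a *visible minor* of $G$ if there are disjoint connected *branch sets* in $G$, one for each node of $H$, such that each contains a visible node and adjacent nodes of $H$ have adjacent branch sets. Unless stated otherwise, all nodes of the complete graph $K_n$, the four-cycle $C_4$ and the complete bipartite graph $K_{2,3}$ are visible. The two nodes of degree three in $K_{2,3}$ are its *hubs*.

A *disc network* is one drawn without crossings in a disc, with exactly the visible nodes on the boundary. Let $G^+$ be $G$ together with a new node $\infty$ joined to all visible nodes. Then $G$ has such a drawing if and only if $G^+$ is planar.

The *partial covariance* of two variables in a collection is the covariance of their residuals after linear regression on the others. It has the sign of $-(R^{-1})_{ij}$.

### B. Known Theorems

**F1.** In an attractive bi-valued model any two variables have nonnegative covariance, also conditionally on the values of other variables [Fortuin et al., 1971]. Summing a log-supermodular function over some of its variables preserves log-supermodularity [Karlin and Rinott, 1980].

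**F2.** If $\Omega$ is positive definite with nonpositive off-diagonal entries, then $\Omega^{-1}\ge0$ entrywise, strictly so within connected components. Hence marginals of attractive normal models are attractive. A positive definite correlation matrix lies in $N(K_n)$ if and only if its partial covariances are nonnegative.

**F3.** Given a positive distribution $p$ on $\{\pm1\}^n$ and a set of pairs, there is a unique unbiased model, with real couplings on those pairs, that matches $E_p\,s_us_v$ on them. We call it the *fit* on those pairs. For positive distributions $p$ and $q$,

$$\sum_s\big(p(s)-q(s)\big)\big(\log p(s)-\log q(s)\big)\ge0, \tag{2}$$

with equality only if $p=q$.

For the next two facts, let $G$ be a disc network with a visible node in each component. Given positive edge conductances, its *response matrix* $\Lambda$ is the Schur complement of the weighted Laplacian onto $O$. A *circular pair* consists of disjoint sequences $A=(a_1,\dots,a_k)$ and $A'=(a'_1,\dots,a'_k)$ such that $a_1,\dots,a_k,a'_k,\dots,a'_1$ are in cyclic order on the boundary. It is *linked* if disjoint paths with hidden interiors join each $a_r$ to $a'_r$.

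**F4** [Curtis et al., 1998; Colin de Verdière et al., 1996].

a. A symmetric matrix $\Lambda$ with zero row sums is a response matrix of $G$ if and only if $\det(-\Lambda_{A,A'})$ is positive for linked circular pairs and zero for the others.

b. Star-triangle moves, series and parallel reductions, and removal of loops and hidden leaves transform $G$ into a *reduced* (or critical) network. For a reduced network, the map from conductances to response matrices is a homeomorphism onto its image.

**F5.** Let $G$ be connected and $R\in B^\circ(G)$. For each circular pair, $\det R_{A,A'}\ge0$, with strict inequality if and only if $k$ disjoint paths join $A$ to $A'$ [Lis, 2017]. If $G$ is reduced, $R$ determines the couplings [Galashin and Pylyavskyy, 2020, Theorem 3.17].

**F6.** Suppose $k$ disjoint paths lead from a node set $X$ to a node set $Y$, and no $k$ nodes meet all such paths. Then there are $k+1$ disjoint such paths whose ends in $Y$ include the previous ones. The same holds for *fans*, whose paths share a starting node and are otherwise disjoint [Perfect, 1968]. Here every path stops at its first node in $Y$.

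**F7.** A 3-connected nonplanar graph is $K_5$ or contains a subdivision of $K_{3,3}$ [Hall, 1943].

### C. Three Operations on Networks

**Lemma 1:**

1. Every model on a minor of $G$ is a limit of models of the same kind on $G$, in which the variables of each branch set become equal and the correlations converge.
2. Let $G$ be the union of $G_1$ and $G_2$, which share only the node $v$. The marginal on $G_k$ of a model on $G$ is a model of the same kind, and $\rho_{ij}=\rho_{iv}\rho_{vj}$ for $i\in G_1$, $j\in G_2$. Conversely, two unbiased models on $G_1,G_2$, or two normal models with unit variance at $v$, are the marginals of a model of the same kind on $G$.
3. Let $D$ be a connected set of hidden nodes whose set $S$ of outside neighbors has size at most three. Form $G'$ by deleting $D$ and joining all pairs in $S$. Then $N(G')=N(G)$ and $B(G')=B(G)$. If $K_{2,3}$ is a visible minor of $G'$, it is one of $G$.

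*Proof.* 1. Set unused couplings to zero, and let the couplings on a spanning tree of each branch set tend to infinity. In the normal case, add $t\sum(x_u-x_v)^2$, summed over these trees, to the quadratic form. The form is positive definite on the kernel of this sum, so it is positive definite for large $t$.

2. Eliminating one side produces a factor depending on $v$ alone, which is constant in the unbiased case. The two sides are independent given $v$, and conditional means given one normal or bi-valued variable are affine. This gives the product rule. For the converse, multiply the two densities and divide by the density at $v$.

3. In a normal model, eliminating $D$ subtracts $\Omega_{SD}\Omega_{DD}^{-1}\Omega_{DS}\ge0$ from the block $\Omega_{SS}$. In a ferromagnet it produces a positive, even, log-supermodular function of at most three signs. Such a function is proportional to the exponential of a pair interaction with nonnegative couplings. Hence $N(G)\subseteq N(G')$ and $B(G)\subseteq B(G')$.

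For the converse, contract $D$ to a single node. It suffices to reproduce any strictly positive couplings on $S$ by a star. This is immediate for $|S|\le2$, so let $S=\{u,v,w\}$.

In the normal case, given $\Omega'$ on $G'$, choose a vector $c\ge0$ supported on $S$ with $c_uc_v=-\Omega'_{uv}$ for the three pairs. Use the precision matrix

$$\begin{pmatrix}\Omega'+cc^t&-c\\-c^t&1\end{pmatrix}, \tag{3}$$

whose Schur complement is $\Omega'$.

In the bi-valued case, the isolated triangle has positive correlations with $\rho_{vw}>\rho_{uv}\rho_{uw}$. The star with couplings $\tanh J_u=(\rho_{uv}\rho_{uw}/\rho_{vw})^{1/2}$ has the same correlations. It therefore has the same distribution on $S$, because an even distribution on three signs is determined by its correlations.

Finally, represent a visible $K_{2,3}$ in $G'$ by spanning trees of the branch sets and six connecting edges. This subgraph has no triangle, so the edges it uses inside $S$ share a node $u$. If there are any, adding $D$ to the branch set of $u$ gives the minor in $G$. ∎

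## III. FIVE BI-VALUED VARIABLES

### A. An Inequality for Four Variables

Eliminating hidden variables can create an interaction among four visible ones. We first show that its sign is fixed. The change of variables is the one used by [Ellis and Monroe, 1975] for the GHS inequality. For very large couplings, the result becomes the minimum-cut inequality known as monogamy [Hayden et al., 2013].

**Lemma 2:** If $p$ is the marginal of four variables of a ferromagnet, the coefficient of $s_1s_2s_3s_4$ in the multilinear expansion of $\log p$ is nonpositive.

*Proof.* Take four independent copies of the model, and let $\xi_v\in\{\pm1\}^4$ list the four values at node $v$. Put $y_v=U\xi_v$, where $U=\frac12\mathbf 1\mathbf 1^t-I$. Since $U$ is orthogonal, the joint weight is $\exp(\sum J_{uv}\,y_u\cdot y_v)$.

The matrix $U$ sends $\pm(\mathbf 1-2e_k)$ to $\pm2e_k$, and it permutes the sign vectors with product $+1$. So each $y_v$ ranges over

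$$Y=\{\pm2e_1,\dots,\pm2e_4\}\ \cup\ \{y\in\{\pm1\}^4:\text{the product of the coordinates is }1\}.$$

Every monomial in the coordinates has a nonnegative sum over $Y$. On the first part, the sum vanishes unless the monomial is an even power of one coordinate. The second part is a group on which the monomial is a character, so the sum there is 0 or 8.

At the four given nodes fix $y_k=2\epsilon_ke_k$, and sum the weight over all other $y_v\in Y$. Call the result $F(\epsilon)$. Expanding the exponential shows that $F$ is a convergent power series in $\epsilon$ with nonnegative coefficients. Thus $F(-1,1,1,1)\le F(1,1,1,1)$.

When $\epsilon=\mathbf 1$, node $k$ is negative in copy $k$ only. Changing $\epsilon_1$ reverses node 1 in every copy. After division by $Z^4$, the inequality reads

$$p(++++)\,p(--++)\,p(-+-+)\,p(-++-)\ \le\ p(-+++)\,p(+-++)\,p(++-+)\,p(+++-).$$

Since $p(s)=p(-s)$, the coefficient in question is one eighth of the logarithm of the left side divided by the right side. ∎

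### B. Eliminating the Hidden Variables

Let $p$ be the marginal of $n\le5$ variables of any ferromagnet, and let $q$ be its fit on all pairs. We show that the couplings $\hat J_{ij}$ of $q$ are nonnegative.

Fix $i,j$, and let $S$ be the remaining variables. Let $q'$ be the fit on all pairs except $ij$, and let $\rho'_{ij}$ be the correlation it assigns to that pair. Applied to $q$ and $q'$, inequality (2) says that $\hat J_{ij}(\rho_{ij}-\rho'_{ij})\ge0$. Equality forces $q=q'$ and hence $\hat J_{ij}=0$. So it suffices to prove $\rho_{ij}\ge\rho'_{ij}$.

Let $q_i$ be the fit on all pairs of the marginal $p_i$ of $S\cup\{i\}$, and define $q_j$ likewise. Because $|S|\le3$, both have the marginal $p_S$ on $S$, and $\log p_S$ has only constant and pair terms. By uniqueness, $q'=q_iq_j/p_S$. Put

$$f_i=E_p(s_i\mid s_S),\qquad g_i=E_{q_i}(s_i\mid s_S),$$

and similarly for $j$. By F1 and the form of $q'$,

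$$\rho_{ij}\ge E f_if_j,\qquad \rho'_{ij}=E g_ig_j. \tag{4}$$

Both $f_i$ and $g_i$ are odd functions of $s_S$. In $L^2(p_S)$ they have the same projection $\ell_i$ on the linear functions, namely the linear regression of $s_i$ on $s_S$.

**The case $n\le4$.** Every odd function of at most two signs is linear, so $f_i=g_i=\ell_i$. Then (4) gives $\hat J_{ij}\ge0$. It also shows that the partial covariance $\rho_{ij}-E\ell_i\ell_j$ is nonnegative.

**The case $n=5$.** Write $S=\{a,b,c\}$. Let $r\ne0$ be the residual of $s_as_bs_c$ after projection on the linear functions. Then

$$f_i=\ell_i+\alpha_ir,\qquad g_i=\ell_i+\beta_ir.$$

We claim that $\alpha_i\le\beta_i\le0$.

Let $\gamma\le0$ be the fourth-order coefficient of $\log p_i$, as in Lemma 2. The distributions $p_i$ and $q_i$ have the same pair moments, so (2) gives

$$\gamma\,(E_{p_i}-E_{q_i})\,s_is_as_bs_c=\gamma\,(\alpha_i-\beta_i)\,Er^2\ge0.$$

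If $\gamma<0$, this gives $\alpha_i\le\beta_i$. If $\gamma=0$, then $p_i=q_i$ and $\alpha_i=\beta_i$.

By the case $n=4$, the model $q_i$ is a ferromagnet. Thus $g_i=\tanh(J_as_a+J_bs_b+J_cs_c)$ with $J_a,J_b,J_c\ge0$, and $\beta_i$ is the coefficient of $s_as_bs_c$ in this function. Put $x=J_b+J_c-J_a$, and define $y$ and $z$ symmetrically. The addition formulas give

$$4\beta_i=\tanh(x+y+z)-\tanh x-\tanh y-\tanh z
=-\frac{\sinh2J_a\,\sinh2J_b\,\sinh2J_c}{\cosh x\,\cosh y\,\cosh z\,\cosh(x+y+z)}. \tag{5}$$

This proves the claim, and the same holds for $j$. Hence $\alpha_i\alpha_j\ge\beta_i\beta_j\ge0$, and (4) yields

$$\rho_{ij}\ \ge\ E\ell_i\ell_j+\beta_i\beta_j\,Er^2\ =\ \rho'_{ij}. \tag{6}$$

So $\hat J_{ij}\ge0$, and the partial covariance is again nonnegative. We have proved the first two parts of the following theorem.

**Theorem 1:**

1. The correlation matrix of any $n\le5$ variables of a ferromagnet, on any network, is the correlation matrix of a unique ferromagnet on $K_n$.
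2. For $n\le5$, $B(K_n)\subseteq N(K_n)$.
3. No matrix in $N^\circ(K_{2,3})$ lies in $B(K_5)$. In particular, the inclusion is strict for $n=5$.

*Proof of part 3.* Suppose that $R$ lies in both sets. The weights of a ferromagnet are proportional to $\prod(1+t_{uv}s_us_v)$ with $t_{uv}=\tanh J_{uv}$, so its correlations extend continuously to $t\in[0,1]^{10}$. Thus $R$ is attained at some such $t$. No $t_{uv}$ equals 1, since $R$ is positive definite. Hence $R$ comes from a ferromagnet, and (6) applies.

Take $i,j$ to be the hubs. Their partial covariance is zero, so one of $\beta_i,\beta_j$ vanishes, say $\beta_i$. By (5), one of the three couplings vanishes, say $J_c$. Then $\ell_i=g_i$ does not involve $s_c$. But the coefficients of $\ell_i$ depend only on $R$, and in the normal model the coefficient of $c$ is $-\Omega_{ic}/\Omega_{ii}>0$. This is a contradiction. ∎

**Discussion:**

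1. Part 1 gives an exact test for five variables. Their correlations come from a ferromagnet with some hidden structure if and only if the ten-parameter pairwise fit exists and has nonnegative couplings.
2. The right side of (6) depends only on the other nine correlations. The first term is the lower bound for attractive normal models, and the second is the additional third-order contribution.
3. For an example, let the correlations within $S$ be $1/2$, and those between $S$ and $\{i,j\}$ be $\sqrt{2/5}$. A normal model on $K_{2,3}$ has these values with $\rho_{ij}=0.6$. For ferromagnets, (6) requires $\rho_{ij}\ge0.610\ldots$

## IV. CLASSIFYING THE NETWORKS

### A. Disc Networks

**Lemma 3:** If $G$ is a disc network, then $N(G)=B(G)$.

*Proof.* Components can be treated separately, and those without visible nodes can be discarded. So assume that $G$ is connected.

*Step 1: $B^\circ(G)\subseteq N^\circ(G)$.* Let $R\in B^\circ(G)$. Attach two leaves $i',i''$ to each visible node $i$. Make these leaves the only visible nodes of a new disc network $\tilde G$. For distinct leaves $p$ at $i$ and $q$ at $j$, put $C_{pq}=\rho_{ij}$. In particular $C_{i'i''}=1$.

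If the new edges are given couplings with $\tanh J=\frac12$, the leaves have correlations $C_{pq}/4$. No path has a leaf in its interior. So by F5 and F4(a), $-C$ is the off-diagonal part of a response matrix of $\tilde G$.

Let $\Omega$ be the block of the corresponding Laplacian indexed by the nodes of $G$, and let $c_p$ be the conductance at leaf $p$. Then $\Omega$ defines a normal model on $G$ with positive couplings. With $\Sigma=\Omega^{-1}$, the Schur complement formula gives $C_{pq}=c_pc_q\Sigma_{ij}$. Therefore

$$1=c_{i'}c_{i''}\Sigma_{ii},\qquad \rho_{ij}^2=C_{i'j'}C_{i''j''}=\Sigma_{ij}^2/(\Sigma_{ii}\Sigma_{jj}).$$

As $\rho_{ij}$ and $\Sigma_{ij}$ are positive, this model has correlation matrix $R$.

*Step 2: $N^\circ(G)$ is homeomorphic to the set of response matrices of $G$.* For a positive definite correlation matrix $R$, let $\Lambda(R)$ have zero row sums and agree with $R^{-1}$ off the diagonal.

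For each symmetric $\Lambda$, the function $\log\det R-\operatorname{tr}\Lambda R$ is strictly concave on these matrices and tends to $-\infty$ at their boundary. Its unique critical point is characterized by $R^{-1}-\Lambda$ being diagonal. So $R\mapsto\Lambda(R)$ is a continuous bijection onto the symmetric matrices with zero row sums. By invariance of domain it is a homeomorphism.

If $R^{-1}=\Lambda+\Delta$, with $\Lambda$ a response matrix of $G$ and $\Delta$ diagonal, then adding $\Delta$ to the visible block of the Laplacian gives a normal model with correlations $R$.

Conversely, take a model for $R\in N^\circ(G)$ with unit visible variances, and let $H$ be the hidden set. Put $u_O=\mathbf 1$ and $u_H=-\Omega_{HH}^{-1}\Omega_{HO}\mathbf 1$, which is positive by F2. Then $\operatorname{diag}(u)\,\Omega\operatorname{diag}(u)$ is a Laplacian of $G$ plus a diagonal matrix supported on $O$. Its Schur complement is $R^{-1}$, so $\Lambda(R)$ is a response matrix of $G$.

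*Step 3: equality.* By F4(b) and Lemma 1(3), we may assume that $G$ is reduced, with $m$ edges. Then $N^\circ(G)$ is homeomorphic to $\mathbb R^m$. By Step 1 and F5, the map from couplings $J\in(0,\infty)^m$ into $N^\circ(G)$ is continuous and injective. Its image $B^\circ(G)$ is therefore open in $N^\circ(G)$.

The image is also closed there. Suppose its members converge to $R\in N^\circ(G)$, and pass to a subsequence along which the couplings converge in $[0,\infty]^m$. Delete the edges with limit 0, contract those with limit $\infty$, and discard components without visible nodes. No two visible nodes merge, since $R$ is positive definite. We obtain a disc network $G'$ with $R\in B^\circ(G')\subseteq N^\circ(G')$.

By Step 2, $G$ and $G'$ share a response matrix. By F4(a) they have the same linked pairs, and hence the same set of response matrices. This set has dimension $m$ and is a rational image of the conductances of $G'$, so $G'$ has at least $m$ edges. Thus every limiting coupling is finite and positive, and $R\in B^\circ(G)$. Since $N^\circ(G)$ is connected, $B^\circ(G)=N^\circ(G)$. ∎

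**Corollary:** For $n\le4$, $B(K_n)=N(K_n)$.

*Proof.* Only $K_4$ is not a disc network. Let $R\in N^\circ(K_4)$ and $w_{ij}=-(R^{-1})_{ij}$. Number the nodes so that $w_{13}w_{24}$ is at most $w_{12}w_{34}$ and at most $w_{14}w_{23}$. Choose $c>0$ with $c_ic_j=w_{ij}$ for $ij=12,13,14,24$. Then $c_3c_4\le w_{34}$ and $c_2c_3\le w_{23}$.

So (3), with $\Omega'=R^{-1}$, is an attractive model on the cycle 1234 with a hidden center. This is a disc network. Lemma 3 and Theorem 1(1) give $R\in B(K_4)$. The opposite inclusion is Theorem 1(2). ∎

### B. Networks Without a Visible $K_{2,3}$

A *leg* of a subgraph $\Theta$ is a path, possibly a single node, that starts at a visible node and meets $\Theta$ exactly in its last node, the *foot*. Several legs are always taken to be disjoint. A *theta* consists of two hubs joined by three internally disjoint paths.

Thetas with three legs are the tripods of [Robertson and Seymour, 1990]. Reductions across small separators, as in Lemma 1(3), are also used by [van Engelenburg et al., 2026] to relate Pfaffian identities to planarity.

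**Lemma 4:** Let $G$ be 2-connected, with more than $k$ visible nodes, and let $\Theta$ be a cycle or a theta with $k$ legs. Legs with the same feet can be chosen so that one of the following holds:

(i) there is an additional leg;

(ii) some connected set $X$ contains a visible node, avoids $\Theta$ and the legs, and has neighbors on two different legs.

*Proof.* Shorten the legs so that each contains just one visible node. Let $H$ be their union with $\Theta$, and let $e$ be a visible node on no leg. If $e\in\Theta$, then (i) holds. Otherwise take a fan of two paths from $e$ to $H$. An end lying on no leg gives (i), and ends on different legs give (ii).

Suppose both ends lie on one leg $L$, from the visible node $o$ to the foot $f$. Then $o\ne f$. Remove $L-f$ from $H$ to obtain $H'$. The nodes $e$ and $o$ lie in the same component of $G-H'$. By F6 there are two disjoint paths from $\{e,o\}$ to $H'$, one of them ending at $f$. Use that one as the new $L$.

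If the other path ends on no leg, we have (i). Otherwise it ends on a different leg. Remove its last node, and add the interior of a shortest path in $G-H'$ from what remains to the new $L-f$. The resulting set satisfies (ii). ∎

If $\Theta$ is a cycle and $k\le3$, any two feet are consecutive. In case (ii) we can then replace the arc between two feet by a path through their legs and $X$, which gives a cycle with $k+1$ legs. Starting from any cycle, we conclude:

$$\text{a 2-connected network with at least $k$ visible nodes has a visible $k$-cycle minor, for } k=3,4. \tag{7}$$

**Lemma 5:** Let $G$ be 2-connected, with no visible $K_{2,3}$ minor. Suppose that every connected set of hidden nodes has at least four outside neighbors. Then one of the following holds:

- $G$ is a disc network;
- $G=K_4$;
- $G$ has exactly four visible nodes and a $K_{2,3}$ minor in which every branch set except one hub contains a visible node.

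*Proof.* Assume that $G^+$ is not planar. It is 3-connected. Indeed, removing $\infty$ and another node leaves it connected, since $G$ is 2-connected. After two nodes of $G$ are removed, every remaining component of $G$ has a visible node and so is joined to $\infty$.

If $G^+=K_5$, then $G=K_4$. Otherwise, by F7, $G^+$ contains a subdivision $T$ of $K_{3,3}$. Call its two classes of branch nodes $p_1,p_2,p_3$ and $q_1,q_2,q_3$, and its nine paths *segments*.

*Step 1: $T$ may be chosen to contain $\infty$.* If it does not, take a fan from $\infty$ to $T$ with ends $x,y,z$. If two ends lie on one segment, reroute that segment through $\infty$. Failing this, if all three ends are branch nodes, they form one class, and $\infty$ can replace a node of the other class.

In the remaining case, $x$ is interior to a segment $\sigma$, and $y\notin\sigma$. Let $w=y$ if $y$ is a branch node. Otherwise let $w$ be an end of the segment of $y$ that is not on $\sigma$. Let $w'$ be the end of $\sigma$ in the class opposite to $w$. Add the path from $x$ through $\infty$ to $y$. Remove the segment $w'w$, keeping its ends, or only its part between $w'$ and $y$ if $y$ is interior to it. The result is a subdivision of $K_{3,3}$ through $\infty$, with $x$ in the role of $w'$.

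*Step 2: $G$ has a theta with three legs whose feet are interior to its three different paths.* If $\infty$ is a branch node, delete it from $T$. Otherwise suppose it is interior to the segment $p_1q_1$, and remove that interior to obtain $T'$. By F6 there is a fan from $\infty$ to $T'$ with ends $p_1$, $q_1$ and some $z$.

Consider the theta with hubs $q_2,q_3$ and paths through $p_1,p_2,p_3$. Extend the fan path ending at $q_1$ along its segment to $p_3$. If $z$ is interior to the path $q_2p_2q_3$, deleting $\infty$ gives the three legs. If $z$ is interior to the segment $q_1p_2$, first extend its path to $p_2$. Every other position of $z$ reduces to these by exchanging $p_2$ with $p_3$, or the $p$'s with the $q$'s.

*Step 3: this theta $\Theta$ has a fourth leg.* Three nodes meeting all paths from $O$ to $\Theta$ would lie one on each leg, so none would be a hub. After their removal, the component of a hub would be entirely hidden and would have at most three neighbors. This is excluded. By F6 there are four legs whose feet include the original three.

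The fourth foot lies between an original foot and a hub, or at that hub. Merge it and its leg into that hub. We obtain a $K_{2,3}$ minor inside $\Theta$ and the legs, with hubs $D,W$ and other branch sets $A_1,A_2,A_3$. Each of $D,A_1,A_2,A_3$ contains a whole leg. If $|O|=4$, the proof is complete.

*Step 4: $|O|\ge5$ is impossible.* Apply Lemma 4 to $\Theta$ and its four legs.

In case (i), there are two feet besides the original three. If both lie on one path of $\Theta$, hubs included, that path has three feet. Merge the outer two into the two hubs. Otherwise two different paths have two interior feet each. Merge one foot of the first path into one hub, and one foot of the second into the other hub. Either way we obtain a visible $K_{2,3}$.

In case (ii), form the branch sets as in Step 3. The set $X$ is adjacent to two of $D,A_1,A_2,A_3$. If it is adjacent to $A_1$ and $A_2$, take these as hubs, with $X$, $D$ and $W\cup A_3$ as the other sets. If it is adjacent to $D$ and $A_1$, take $D$ and $W\cup A_1$ as hubs, with $X,A_2,A_3$ as the other sets. Again we obtain a visible $K_{2,3}$, contrary to assumption. ∎

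### C. The Classification

**Table 1. The Excluded Visible Minors**

| Row | Couplings in both families | Bi-valued variables | Excluded minor |
|---|---|---|---|
| 1 | any signs | with or without biases | $K_3$ |
| 2 | attractive | biases allowed | $C_4$ |
| 3 | attractive | unbiased | $K_{2,3}$ |

**Theorem 2:** Let $G$ be any network.

1. In each row of Table 1, the sets of visible correlation matrices of normal and of bi-valued models on $G$ have the same closure if and only if the listed graph is not a visible minor of $G$. In particular, $N(G)=B(G)$ if and only if $G$ has no visible $K_{2,3}$ minor.
2. There is an absolute constant $\varepsilon>0$ with the following property. If $G$ has a visible $K_{2,3}$ minor, then some attractive normal model on $G$ differs by at least $\varepsilon$, in some visible correlation, from every ferromagnet on every network with the same visible nodes.

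*Proof.* *Part 2, and necessity in row 3.* Fix $R_0\in N^\circ(K_{2,3})$. By Theorem 1(3), its entrywise distance from the compact set $B(K_5)$ is some $2\varepsilon>0$. By Lemma 1(1), an attractive normal model on $G$ comes within $\varepsilon$ of $R_0$ on five visible nodes. By Theorem 1(1), the correlations of those five nodes in any ferromagnet lie in $B(K_5)$.

*Necessity in row 2.* On the cycle $i,a,j,b$, take equal couplings $J>0$ and biases $h_i=-h_j=h>0$, $h_a=h_b=0$. The coefficient of $s_as_b$ in $E(s_i\mid s_a,s_b)$ is

$$\kappa=\tfrac14\big[\tanh(h+2J)+\tanh(h-2J)-2\tanh h\big]<0.$$

For $s_j$ it is $-\kappa$. The partial covariance of $i$ and $j$ is thus $-\kappa^2$ times the residual variance of $s_as_b$, which is negative. By Lemma 1(1) and F2, the two closures differ on any network with this visible minor.

*Necessity in row 1.* Let $X,Y,W$ take the values 0 and 1, with $\rho_{XW},\rho_{YW}>\sqrt3/2$. Put $a_w=P(X\ne W\mid W=w)$, and define $b_w$ likewise for $Y$. A squared correlation is the product of the two regression slopes, so $\rho_{XW}^2\le1-a_0-a_1$. Hence $a_w,b_w<1/4$, and

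$$\operatorname{Cov}(X,Y\mid W=w)\ge-a_wb_w\ge-\tfrac13\sqrt{a_w(1-a_w)\,b_w(1-b_w)}.$$

By the Cauchy-Schwarz inequality, the partial correlation of $X$ and $Y$ is at least $-1/3$. A normal triangle can have $\rho_{XW}=\rho_{YW}=0.9$ and partial correlation $-1/2$. Lemma 1(1) transfers this example to $G$.

*Sufficiency.* We use induction on the number of nodes to prove two inclusions between closures. The bi-valued set of the row is contained in the normal set, and the normal set is contained in the unbiased bi-valued set with the same sign restriction.

Components can be treated separately. Suppose $v$ is a cut node. A side with no visible node other than $v$ can be discarded. Otherwise declare $v$ visible in both sides. Neither side acquires the excluded minor, since $v$ has a path to a visible node in the other side. By Lemma 1(2), both inclusions pass from the sides to $G$.

We may therefore assume that $G$ is connected and has no cut node. If $|O|\le2$, Lemma 1(1) shows that both closures contain every correlation of the permitted sign. So assume that $|O|\ge3$ and $G$ is 2-connected. By (7), this cannot happen in row 1.

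In row 2, (7) shows that $|O|=3$ and that $G$ has a visible triangle minor. Hence $N(G)=N(K_3)=B(K_3)=B(G)$. In any attractive bi-valued model, F1 gives $\rho_{ab}\ge\rho_{ac}\rho_{bc}$, because conditional means given one variable are affine. By F2, the correlation matrix of the three visible variables lies in $N(K_3)$.

In row 3, Lemma 1(3) and induction allow us to assume that every connected set of hidden nodes has at least four outside neighbors. Then Lemma 5 applies. A disc network is covered by Lemma 3, and $K_4$ by its corollary.

In the last case of Lemma 5, pass to the $K_{2,3}$ minor and eliminate its hidden hub by Lemma 1(3). The result is $K_4$, so $N(G)\supseteq N(K_4)$ and $B(G)\supseteq B(K_4)$. Since $|O|=4$, F2 and Theorem 1(1) give the reverse inclusions. The corollary now gives $N(G)=B(G)$. ∎

**Discussion:**

1. The proof gives a polynomial-time test for $N(G)=B(G)$. Split into components and at cut nodes as above, and apply Lemma 1(3), for as long as possible. Equality holds if and only if every remaining piece has at most four visible nodes or becomes planar when $\infty$ is added.
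2. Row 3 includes grids of any size that are observed on their boundary. On these networks, every closed constraint on attractive normal correlations holds for ferromagnets, and conversely.

## V. CONCLUSIONS

The agreement between normal and bi-valued correlations, first found on trees, is governed by one excluded visible minor in each of three settings. For attractive couplings and unbiased variables it extends exactly to the networks with no visible $K_{2,3}$. On every other network, some attractive normal model lies a fixed distance from all ferromagnets, however many hidden variables they use.

The results concern pairwise interactions and exact correlations. Two questions are not settled here: whether hidden variables can still be eliminated, as in Theorem 1(1), when six or more variables are visible, and whether $B(K_n)\subseteq N(K_n)$ for $n\ge6$.
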